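# THE OPTIMAL EXACT-RECOVERY EXPONENT OF ℓ1 TRANSFORM LEARNING WITH A FIXED CONVEX REGULARIZER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ravishankar and Bresler made sparsifying transform learning convex by combining an $\ell_1$ penalty on the codes with a regularizer that ties the transform to the identity. We determine how much can be gained by using any other convex regularizer that does not depend on the unknown transform. In our model, the $n\times n$ transform has Haar-random orthogonal diagonal blocks of size $k\le n$, and hence $r=nk$ nonzeros. The $N\ge n^4$ codes are Bernoulli–Gaussian with density $\theta\le 1/2$, where $\theta k\gg\log n$. We prove that the largest probability of exact recovery, up to the scaling and order of the rows, is

$$\exp\Big(-\big(\tfrac14+o(1)\big)\,r\,\log\big(1+\tfrac{\theta}{(1-\theta)^2}\big)\Big).$$

This exponent is attained by a regularizer built from Householder reflections, with widely separated row scales. As $\theta\to0$, the optimal exponent is $r\theta/4$, while the noiseless limit of the Ravishankar–Bresler formulation, with its best weights, has exponent $r\theta/2$. The latter becomes optimal as the permitted condition number of the output decreases to one.

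***Index Terms*—** Sparsifying transforms, Convex learning, Exact recovery, Lower bounds

## 1. INTRODUCTION

A doubly sparse transform is a product $B\Phi$ of a learnt sparse matrix $B$ and a fixed orthonormal transform $\Phi$, such as the DCT. Formulations for learning $B$ are usually non-convex [2, 3]. Ravishankar and Bresler [1] obtained a convex one by requiring $B$ to have a unit diagonal and a sparse, nearly skew-symmetric off-diagonal part. Their algorithm converges to the global optimal value. This leaves open how often the optimum is the transform that generated the data, and whether another convex regularizer would find that transform more often.

Recovery has been studied for several particular formulations. Local identifiability under non-convex $\ell_1$ minimization is governed by dual-norm conditions [4, 5]. Minimizing an $\ell_1$ norm under one linear constraint recovers a row when the constraint vector, or *anchor*, is well correlated with that row. This principle underlies the algorithm of Spielman, Wang and Wright [6], the rounding step of Sun, Qu and Wright [7], and the blind deconvolution phase transition of Sun and Donoho [8]. Every orthogonal transform can be recovered from enough Bernoulli–Gaussian data by non-convex methods [7, 9], and lifted relaxations also have strong guarantees [10]. Optimization over all convex regularizers has been studied for linear inverse problems [11]. We know of no previous result of that kind for transform learning.

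In this work, we find the optimal exact-recovery exponent over all convex regularizers on a square transform. We keep the $\ell_1$ code penalty, use the random model in the abstract, and require that the regularizer not depend on the unknown transform. The impossibility proof shows that, whichever rows are held fixed, the regularizer acts like a set of anchors, and one of the remaining rows must be close to its anchor. The matching construction uses the deflation idea of [6, 7], but carries it out inside a single convex program. For $\theta\to0$, we also locate the formulation of [1] relative to this optimum, and bound approximate recovery when the ratio of row scales is bounded.

## 2. CONVEX TRANSFORM LEARNING

### 2.1. Problem Formulations

Let $k\ge2$ divide $n$. Let $\mathbb P$ be Haar measure on the block-diagonal $n\times n$ matrices with $k\times k$ orthogonal blocks, and put $r=nk$. The case $k=n$ gives unstructured transforms. Given a code matrix $X\in\mathbb R^{n\times N}$ and an unknown transform $Q\sim\mathbb P$, the training data in the $\Phi$ domain are $Z=Q^TX$. Rows of matrices are denoted by lower-case letters ($q_i,x_i,b_i,\dots$) and treated as column vectors. The $t$-th column of $X$ is $X_t$.

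For a closed proper convex function $R:\mathbb R^{n\times n}\to\mathbb R\cup\{+\infty\}$ and $\xi\ge0$, consider

$$\text{(PR)}\qquad\min_{B,C}\ \xi^{-1}\|BZ-C\|_F^2+\|C\|_1+R(B).$$

The value $\xi=0$ denotes the noiseless limit, in which $C=BZ$. Both $R$ and $\xi$ may depend on $X$, and therefore on $Z^TZ$ and the singular values of $Z$. They may not depend on $Q$. After division by $\xi$ and a renaming of the weights, Problem (P1) of [1] is the case

$$\text{(P1)}\qquad R(I+A)=\tfrac\eta4\|A+A^T\|_F^2+\mu\|A\|_1\quad\text{if }\operatorname{diag}A=0,$$

with $R=+\infty$ otherwise.

We say that $R$ *recovers* $Q$ if, for $\xi=0$, some minimizer has the form $B=\Pi DQ$, where $\Pi$ is a signed permutation and $D=\operatorname{diag}(d_i)$ is positive. For fixed $X$, let $p(R)$ be the measure of the set of recovered transforms.

**Assumption A.** As $n\to\infty$, we have $\theta\le1/2$, $\theta k/\log n\to\infty$ and $N\ge n^4$. The entries of $X$ are independent. Each is standard Gaussian with probability $\theta$, and zero otherwise.

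Statements under Assumption A hold with probability tending to one over $X$. We write

$$\ell=N\theta\sqrt{2/\pi},\qquad \rho_\theta=\frac{1-\theta}{\sqrt\theta},\qquad J(\theta)=\log(1+\rho_\theta^{-2}).$$

Note that $J(\theta)$ is of order $\theta$, and that $n\log n=o(r\theta)$.

Problem (P1) ties row $i$ to the fixed vector $e_i$. We propose to tie it to a vector that moves with the preceding rows. Fix $\delta\in(0,1/10)$ and a smooth map $\nu:\mathbb R^n\to\mathbb R^n$ with $\nu(y)=y/\|y\|_2$ whenever $\|y\|_2\ge\delta$. For $U\in\mathbb R^{n\times n}$, set $F_0=I$ and

$$a_i=F_{i-1}e_i,\qquad y_i=\nu\big(a_i+\nu(u_i)\big),\qquad F_i=(I-2y_iy_i^T)F_{i-1}.\tag{1}$$

Thus $a_i=a_i(U)$ is a smooth function of $u_1,\dots,u_{i-1}$. Our formulation is

$$\text{(PH)}\qquad\min_U\ \sum_{i=1}^n\tau^i\Big[\frac{\|Z^Tu_i\|_1}{\ell}+\frac12\|u_i-\lambda_ia_i(U)\|_2^2\Big]\quad s.t.\ \ \|u_i\|_2\le\lambda_i\ \ \forall\, i.$$

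Here $\tau>0$ is small. To specify $\lambda_i$, let $m_i$ be the number of indices $j\ge i$ in the block of $i$, and let $\beta=\beta(\delta)$ be the constant in Lemma 2 below. We take

$$\rho_i=\min\Big\{(1-5\delta)\rho_\theta,\ \frac\beta4\sqrt{\frac{m_i-1}{\log 2n}}\Big\},\qquad\lambda_i=(1+3\delta)\sqrt{1+\rho_i^2}.\tag{2}$$

The substitution $b_i=\tau^iu_i/\ell$ puts (PH) in the form (PR) with $\xi=0$. We call the resulting regularizer $R_H$. It depends on neither $X$ nor $Q$.

### 2.2. Recovery Properties

**A limit for all regularizers.** For a matrix $X$ with no zero row, define

$$\ell_i=\|x_i\|_1,\qquad K_i=\big\{X\sigma/\ell_i-e_i:\ \sigma\in\partial\|\cdot\|_1(x_i)\big\}.$$

Each $K_i$ is a compact convex subset of $e_i^\perp$. Let $\rho(X)$ be the largest Euclidean norm of a point of $\bigcup_iK_i$. Our first result needs no statistical assumption on $X$.

**Theorem 1.** *Let $X$ have no zero row, and let $\rho=\rho(X)$. Every closed proper convex $R$ satisfies*

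$$p(R)\le(n!)^2\Big(\frac{\rho^2}{1+\rho^2}\Big)^{n(k-1)/4}.$$

The row scales in Theorem 1 may be arbitrarily uneven, and may vary with $Q$.

**Optimality of (PH).** For Bernoulli–Gaussian codes, this bound has the correct exponent.

**Theorem 2.** *Under Assumption A, one can choose $\delta$ and $\tau$, depending only on $n,k,\theta$, so that $R_H$ is strictly convex on its domain and*

$$p(R_H)=\exp\big(-(\tfrac14+o(1))\,rJ(\theta)\big).$$

*The same formula holds for the supremum of $p(R)$ over all closed proper convex $R$.*

In particular, a collection of formulations of this type, fixed in advance, needs at least $\exp((\frac14-o(1))rJ(\theta))$ members to recover half of the transforms. This includes collections that use different fixed matrices $\Phi$, since changing $\Phi$ is a linear change of the variable $B$.

**Conditioning and Problem (P1).** We next allow $\xi>0$ and inexact solutions. We say that (PR) *$(\varepsilon,\kappa)$-recovers* $Q$ if some minimizer $(B,C)$, after a common signed permutation of the rows, satisfies

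$$\|b_i-d_iq_i\|_2\le\varepsilon\sqrt\theta\,d_i,\qquad\|c_i-d_ix_i\|_1\le\varepsilon d_i\ell_i\qquad\forall\, i,\tag{3}$$

for some $d_i>0$ with $\max_i d_i/\min_i d_i\le\kappa$. The two tolerances are on the same scale: by Lemma 2(a), the first permits a relative $\ell_1$ error of at most $(1+o(1))\varepsilon$ in $Z^Tb_i$. For $\varepsilon=0$, $\kappa$ bounds the condition number of $B$.

**Theorem 3.** *Suppose that Assumption A holds and $\theta\to0$. Fix $\varepsilon\in[0,1/2)$ and $\kappa\in(1,\infty)$.*

*(i) Uniformly in $R$ and $\xi\ge0$, the transforms that (PR) $(\varepsilon,\kappa)$-recovers have measure at most*

$$\exp\Big(-(1-o(1))(1-2\varepsilon)^2\frac{2\kappa}{(1+\kappa)^2}\,r\theta\Big).$$

*(ii) The transforms that (P1) $(\varepsilon,\infty)$-recovers for at least one choice of $\eta,\mu,\xi\ge0$ have measure at most $\exp(-(\frac12-o(1))(1-2\varepsilon)^2r\theta)$.*

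*(iii) The transforms that (P1) with $\eta=\mu=\xi=0$ $(0,\kappa)$-recovers have measure at least $\exp(-(\frac12+o(1))r\theta)$.*

Thus, for $\theta\to0$ and on the logarithmic scale, the best exact-recovery probability is the square root of that of (P1). Tuning the weights of (P1) separately for each $Q$ does not reduce this gap.

The improvement requires uneven row scales. The coefficient $2\kappa/(1+\kappa)^2$ tends to $1/2$ as $\kappa\downarrow1$, so (P1) is optimal in that limit. The coefficient exceeds $1/4$ whenever $\kappa<3+2\sqrt2$.

## 3. PROOFS

### 3.1. Preliminaries

For $d>0$, the subdifferential of $u\mapsto\|Z^Tu\|_1$ at $dq_i$ is

$$\{g:\ Qg\in\ell_i(e_i+K_i)\}.\tag{4}$$

If $v$ is uniform on the unit sphere of $\mathbb R^m$ and $0\le x\le1$, then, with $0^0=1$,

$$\frac{x^{(m-1)/2}}{2m}\le\Pr\big(v_1\ge\sqrt{1-x}\big)\le\frac{x^{(m-1)/2}}2,\qquad\mathbb Ee^{tv_1}\le e^{t^2/(2m)}.\tag{5}$$

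For $m\ge2$, the first two inequalities follow from the $\mathrm{Beta}(\frac{m-1}2,\frac12)$ density of $1-v_1^2$. The third follows by comparing even moments with Gaussian ones.

We also use concentration on products of orthogonal groups [14, Thm. 5.17]. Let $k\ge3$, and let $f$ be $L$-Lipschitz in the Frobenius norm. Conditionally on the determinants of the blocks,

$$\mathbb P(f\ge\mathbb Ef+t)\le e^{-ckt^2/L^2},\tag{6}$$

where $c$ denotes a positive absolute constant. Moments of degree at most two are unaffected by this conditioning, since one can change the sign of an unused row. These are the only moments we use with (6).

The next lemma is a form of the Debrunner–Flor extension theorem [12].

**Lemma 1.** *Let $\{(G_a,B_a)\}$ be a nonempty family of pairs in a Euclidean space, with all $G_a$ in a compact convex set $\mathcal C$. Suppose that $\langle G_a-G_b,B_a-B_b\rangle\le0$ for all $a,b$. Then some $H\in\mathcal C$ satisfies $\langle H,B_a\rangle\ge\langle G_a,B_a\rangle$ for all $a$.*

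*Proof.* By compactness, it suffices to treat finite families. For a probability vector $\pi$, put $\bar G=\sum_a\pi_aG_a\in\mathcal C$. Averaging the hypothesis with weights $\pi_a\pi_b$ gives $\sum_a\pi_a\langle\bar G-G_a,B_a\rangle\ge0$. The minimax theorem now supplies one $H$ that works for every $\pi$. ∎

The following estimates are close to the dual-norm calculations in [4, 5] and the subdifferential estimates in [9].

**Lemma 2.** *For each $\delta\in(0,1/10)$ there is $\beta>0$ such that, under Assumption A, the following hold for all $i$.*

*(a) $|\ell_i/\ell-1|\le\delta$, and $\|X\sigma\|_2\le(1+\delta)\ell/\sqrt\theta$ whenever $\|\sigma\|_\infty\le1$.*

*(b) $\rho(X)\le(1+\delta)\rho_\theta$.*

*(c) $K_i$ contains every $w\perp e_i$ with $\|w\|_2\le(1-\delta)\rho_\theta$ and $\|w\|_\infty\le\beta$.*

*Proof.* Let $\Omega$ contain each index independently with probability $\theta$, and put $\phi(u)=\mathbb E\|u_\Omega\|_2$. For unit $u$, we have $\theta\le\phi(u)\le\sqrt\theta$. The mean of $\|X^Tu\|_1$ is $\ell\phi(u)/\theta$. For $u\perp e_i$, the support function of $\ell_iK_i$ is

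$$\sum_t\Big[\operatorname{sign}(X_{it})\langle u,X_t\rangle+1_{\{X_{it}=0\}}|\langle u,X_t\rangle|\Big],$$

and its mean is $\ell(1-\theta)\phi(u)/\theta$.

In these $n+1$ sums, each summand is a 1-Lipschitz function of $\langle u,X_t\rangle$ that vanishes at zero. By symmetrization and contraction [15, Thm. 4.12], each sum has expected maximal deviation from its mean at most $4\sqrt{Nn\theta}$ over unit $u$. The means are at least $\ell/2$. Hence the expected relative errors add up to $O(\sqrt{n^3/(N\theta)})=O((n\theta)^{-1/2})=o(1)$. With probability tending to one, all the sums therefore equal their means up to a uniform factor $1+o(1)$. This proves (a) and (b), and shows that the support function of $K_i$ is $(1+o(1))(1-\theta)\phi(u)/\theta$.

For $w$ as in (c), let $\mathcal E$ be the event $\|w_\Omega\|_2\le(1-\delta/2)(1-\theta)$. Given $j\in\Omega$, the variable $\|w_\Omega\|_2^2$ has mean at most $(1-\delta)^2(1-\theta)^2+\beta^2$ and variance at most $\beta^2$. For small $\beta=\beta(\delta)$, Chebyshev's inequality gives $\pi_j:=\Pr(\mathcal E\mid j\in\Omega)\ge1-\delta/4$. Define

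$$\zeta_j=\frac{w_j\,1_{\{j\in\Omega\}}1_{\mathcal E}}{(1-\theta)\pi_j}.$$

Then $\zeta$ is supported on $\Omega$, $\|\zeta\|_2\le1-\delta/4$, and $\mathbb E\zeta=\theta w/(1-\theta)$. It follows that $\langle w,u\rangle\le(1-\delta/4)(1-\theta)\phi(u)/\theta$ for all $u\perp e_i$. Thus $w\in K_i$. ∎

### 3.2. Proof of Theorem 1

There are $2^nn!$ signed permutations. Fix one, $\Pi$, and replace $R$ by $R(\Pi\,\cdot)$. Let $\mathcal S$ be the set of $Q$ for which some $DQ$, with $D$ positive diagonal, is a minimizer. Restricting $D$ to a compact set gives a closed set of $Q$, so $\mathcal S$ is measurable.

For each $Q\in\mathcal S$, choose such a minimizer $B=DQ$. By optimality and (4), there is $G$ with $-G\in\partial R(B)$ and

$$\langle g_i,q_i\rangle=\ell_i,\qquad\|g_i\|_2\le\ell_i\sqrt{1+\rho^2}.$$

Since $\partial R$ is monotone, any two of these pairs satisfy

$$\sum_i\langle g_i-g_i',\,d_iq_i-d_i'q_i'\rangle\le0.\tag{7}$$

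If $q_i=q_i'$, the $i$-th term equals $(d_i-d_i')(\ell_i-\ell_i)=0$. Hence a shared row drops out of (7), even if its two scales differ.

For $T\subseteq\{1,\dots,n\}$, a *$T$-fibre* is the set of transforms with prescribed rows outside $T$, equipped with its conditional Haar measure. Let $p_T$ be the supremum of the measure of $\mathcal S$ over all $T$-fibres. Then $p_\emptyset\le1$.

Fix $T\ne\emptyset$ and a $T$-fibre that meets $\mathcal S$. On this fibre, (7) holds with the sum restricted to $T$. Lemma 1 gives vectors $h_i$, $i\in T$, with $\|h_i\|_2\le\ell_i\sqrt{1+\rho^2}$, such that every $Q\in\mathcal S$ in the fibre satisfies

$$\sum_{i\in T}d_i\big(\langle h_i,q_i\rangle-\ell_i\big)\ge0.$$

Therefore $\langle h_i,q_i\rangle\ge\ell_i$ for at least one $i\in T$.

Let $m(i,T)$ be the number of elements of $T$ in the block of $i$. On the fibre, $q_i$ is uniform on the unit sphere of a space of dimension $m(i,T)$. Conditioning on $q_i$ produces a $(T\setminus\{i\})$-fibre. With $x=\rho^2/(1+\rho^2)$, inequality (5) gives

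$$p_T\le\sum_{i\in T}\tfrac12\,x^{(m(i,T)-1)/2}\,p_{T\setminus\{i\}}.$$

Expand this recursion from $T=\{1,\dots,n\}$. There are $n!$ orders in which to remove the indices. In each order, $m(i,T)$ takes each of the values $k,k-1,\dots,1$ once per block. Thus $\mathbb P(\mathcal S)\le n!\,2^{-n}x^{n(k-1)/4}$. Summing over $\Pi$ completes the proof. ∎

### 3.3. Proof of Theorem 2

The upper bound follows from Theorem 1 and Lemma 2(b), since $k\to\infty$ and $\log n!=o(rJ(\theta))$. For the lower bound, fix $\delta$ and suppose that $X$ satisfies Lemma 2. The constants in $O(\tau)$ below do not depend on $X$, $Q$ or $\tau$.

**Convexity.** The function $\frac12\|u_i-\lambda_ia_i(U)\|_2^2$ depends only on the first $i$ rows, and the $(i,i)$ block of its Hessian is $I$. On the compact convex feasible set, all its other blocks have norm at most some $\Gamma$ independent of $\tau$ and $i$.

For a direction $V$, put $\omega_j=\tau^{j/2}\|v_j\|_2$. If $\tau\le1$, $j,l\le i$ and $(j,l)\ne(i,i)$, then $\tau^i\|v_j\|_2\|v_l\|_2\le\sqrt\tau\,\omega_j\omega_l$. The second derivative of the regularizer along $V$ is therefore at least

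$$(1-\Gamma n^2\sqrt\tau)\,\|\omega\|_2^2.$$

For small $\tau$, the regularizer is strictly convex, and (PH) has a unique minimizer for every $Z$.

**A large set of transforms.** Run (1) on $U=Q$, with $\nu$ replaced by exact normalization. This is well defined for almost every $Q$. The $i$-th reflection exchanges $a_i$ and $-q_i$, and fixes $q_1,\dots,q_{i-1}$. By induction, $F_i$ is orthogonal and block diagonal, and its first $i$ columns are $-q_1,\dots,-q_i$.

Put $z_i=F_{i-1}^Tq_i$. Given the preceding rows, $z_i$ is uniform on the unit sphere spanned by the $m_i$ coordinates $j\ge i$ of its block. Hence the $z_i$ are independent, as in Stewart's construction of Haar matrices [13]. Let

$$t_i=\langle a_i,q_i\rangle=\langle e_i,z_i\rangle,\qquad\mathcal G_0=\big\{t_i\ge(1+\rho_i^2)^{-1/2}\ \ \forall\, i\big\}.$$

For $m_i\ge2$, definition (2) gives

$$1+\rho_i^{-2}\le\Big(1+\frac1{(1-5\delta)^2\rho_\theta^2}\Big)\Big(1+\frac{16\log2n}{\beta^2(m_i-1)}\Big).$$

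The second factor, raised to the power $(m_i-1)/2$, is at most $(2n)^{8/\beta^2}$. For $m_i=1$, the condition on $t_i$ has probability $1/2$. By (5) and independence,

$$\mathbb P(\mathcal G_0)\ge\exp\Big(-\frac{rJ(\theta)}{4(1-5\delta)^2}-O_\delta(n\log n)\Big).\tag{8}$$

We next control the coordinates of $Qa_i-t_ie_i$. This vector has norm $\sqrt{1-t_i^2}$, and is supported on the indices $j>i$ in the block of $i$. For these indices,

$$\langle a_i,q_j\rangle=\langle F_i^Ta_i,F_i^Tq_j\rangle=-\langle z_i,F_i^Tq_j\rangle.$$

The matrix $F_{j-1}^TF_j$ is the reflection with normal $e_j+z_j$. Consequently the vectors $F_i^Tq_j$ depend only on $z_{i+1},\dots,z_n$. They form an orthonormal basis for the coordinates after $i$ in the block.

It follows that, for $m_i\ge2$ and conditionally on all of $t_1,\dots,t_n$, the direction of $Qa_i-t_ie_i$ is uniform in dimension $m_i-1$. By the last inequality in (5) and a union bound over at most $n^2$ coordinates, there is $\mathcal G\subseteq\mathcal G_0$ with $\mathbb P(\mathcal G)\ge\frac12\mathbb P(\mathcal G_0)$ on which

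$$\|Qa_i-t_ie_i\|_\infty\le2\sqrt{1-t_i^2}\,\sqrt{\frac{\log2n}{m_i-1}}\qquad\text{whenever }m_i\ge2.$$

Define $w_i=(\lambda_i\ell/\ell_i)(Qa_i-t_ie_i)$. On $\mathcal G$, we have $\|w_i\|_2\le\frac{1+3\delta}{1-\delta}\rho_i$, and therefore

$$\|w_i\|_2\le\frac{(1+3\delta)(1-5\delta)}{1-\delta}\rho_\theta<(1-\delta)\rho_\theta,\qquad\|w_i\|_\infty\le\frac{1+3\delta}{1-\delta}\cdot\frac\beta2<\beta.\tag{9}$$

**Exact recovery.** Fix $Q\in\mathcal G$, and put $d_i^0=\lambda_it_i-\ell_i/\ell$. On the cube $|d_i-d_i^0|\le\delta$, we have $\delta\le d_i\le\lambda_i$, so $U=DQ$ is feasible. Also $\|a_i+q_i\|_2\ge\sqrt2$. Every use of $\nu$ in (1) is thus an exact normalization, and $a_i(DQ)$ is the vector $a_i$ above.

The gradient of the smooth part of (PH) with respect to $u_i$ is $-\tau^if_i$, where

$$f_i=\lambda_ia_i(U)-u_i+E_i(U).$$

The term $E_i$ comes from the summands with index greater than $i$. It is continuous, and is $O(\tau)$ on the feasible set. For small $\tau$, the map

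$$d\mapsto\big(d_i^0+\langle E_i(DQ),q_i\rangle\big)_{i=1}^n$$

sends the cube into itself. By Brouwer's theorem it has a fixed point. At that point $\langle f_i,q_i\rangle=\ell_i/\ell$, and so

$$Qf_i=\frac{\ell_i}\ell\,(e_i+w_i'),\qquad w_i'\perp e_i,\qquad w_i'=w_i+O(\tau).$$

The margins in (9) are uniform. For small $\tau$, Lemma 2(c) gives $w_i'\in K_i$. By (4), $f_i$ is then a subgradient of $\|Z^Tu_i\|_1/\ell$ at $d_iq_i$. Hence $DQ$ is the unique minimizer of (PH), and $p(R_H)\ge\mathbb P(\mathcal G)$. Letting $\delta\to0$ sufficiently slowly in (8) proves the theorem. ∎

### 3.4. Proof of Theorem 3

We need a version of (6) with the sharp constant for linear functions.

**Lemma 3.** *Fix $\kappa\ge1$, and let $\gamma>0$ satisfy $\gamma\to0$ and $\gamma^2k\to\infty$. Uniformly over matrices $H$ with $\|H\|_F^2\le n$ and row norms at most $\kappa$,*

$$\mathbb P(\langle H,Q\rangle\ge\gamma n)\le\exp\big(-(\tfrac12-o(1))\gamma^2r\big).$$

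*Proof.* Discard the entries of $H$ outside the blocks, and take the SVD of each block. By invariance, we may replace $\langle H,Q\rangle$ by $\sum_is_iQ_{ii}$, where $s_i\ge0$ is non-increasing within each block. The sum of the $s_i^2$ is at most $n$ overall, and at most $\kappa^2k$ in each block.

Fix a small $\alpha>0$. Call the first $\lfloor\alpha k\rfloor$ indices of each block *early*, the last $\lfloor\alpha k\rfloor$ *late*, and the others *middle*. Since $\sum_{\rm late}s_i^2\le\alpha n$, inequality (6) shows that the late terms contribute more than $\alpha^{1/4}\gamma n$ with probability at most $\exp(-c\alpha^{-1/2}\gamma^2r)$.

By (5), given the preceding rows, $s_iQ_{ii}$ is sub-Gaussian with variance proxy

$$V_i=\frac{s_i^2}{m_i}\Big(1-\sum_{j<i}Q_{ji}^2\Big)=\frac{s_i^2}{m_i}\sum_{j\ge i}Q_{ji}^2.$$

For early indices, $V_i\le s_i^2/((1-\alpha)k)$. For middle indices, we have $\mathbb EV_i=s_i^2/k$, $s_i^2\le\kappa^2/\alpha$ and $m_i\ge\alpha k$. Thus $(\sum_{\rm middle}V_i)^{1/2}$ is $\kappa/(\alpha\sqrt k)$-Lipschitz. By (6), it exceeds its mean by $\alpha\sqrt{n/k}$ with probability at most $\exp(-c\alpha^4r/\kappa^2)$. Outside this event, the early and middle $V_i$ sum to at most $(1+5\alpha)n/k$.

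Applying the exponential supermartingale inequality to the early and middle terms gives

$$\mathbb P(\langle H,Q\rangle\ge\gamma n)\le\exp\Big(-\frac{(1-\alpha^{1/4})^2}{2(1+5\alpha)}\gamma^2r\Big)+e^{-c\alpha^{-1/2}\gamma^2r}+e^{-c\alpha^4r/\kappa^2}.$$

Since $\gamma\to0$ and $\alpha$ is arbitrarily small, the lemma follows. ∎

**Part (i).** Fix the signed permutation $\Pi$ and absorb it into $R$, as before. At a minimizer, there is $\Sigma\in\partial\|\cdot\|_1(C)$ such that $BZ-C=\xi\Sigma/2$ and $-G\in\partial R(B)$, where $G=\Sigma Z^T$. By Lemma 2(a) and (3),

$$\|g_i\|_2\le L:=(1+o(1))\frac{\ell}{\sqrt\theta},\qquad\langle g_i,b_i\rangle\ge\|c_i\|_1\ge(1-\varepsilon-o(1))\sqrt\theta\,Ld_i.\tag{10}$$

Apply Lemma 1 to these pairs $(G,B)$, divide by $L$, and use the first inequality in (3). We obtain one matrix $H$, with row norms at most one, such that every recovered $Q$ satisfies

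$$\sum_id_i\big(\langle h_i,q_i\rangle-\gamma\big)\ge0,\qquad\gamma=(1-2\varepsilon-o(1))\sqrt\theta.$$

The left side is linear in $d$, and we may rescale $d$ into $[1,\kappa]^n$. The inequality therefore also holds at some vertex $d\in\{1,\kappa\}^n$.

Kantorovich's inequality gives $(\sum_i d_i)^2\ge\frac{4\kappa}{(1+\kappa)^2}\,n\sum_i d_i^2$. Hence $H'=\sqrt n\,DH/\|d\|_2$ meets the hypotheses of Lemma 3, and

$$\langle H',Q\rangle\ge\frac{2\sqrt\kappa}{1+\kappa}\,\gamma n.$$

Lemma 3 and a union bound over the $4^nn!=e^{o(r\theta)}$ choices of $\Pi$ and $d$ prove (i).

**Part (ii).** After $\Pi$ is absorbed, the regularizer of (P1) is minimized at $H=\Pi^T$, whatever the weights. Monotonicity gives $\langle G,B\rangle\le\langle G,H\rangle\le nL$. By (10),

$$(1-\varepsilon-o(1))\sqrt\theta\,\sum_id_i\le n.$$

The diagonal constraint reads $\langle h_i,b_i\rangle=1$. Thus (3) gives $\langle h_i,q_i\rangle\ge1/d_i-\varepsilon\sqrt\theta$. Summing, and using $\sum_i1/d_i\ge n^2/\sum_i d_i$, we obtain

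$$\langle\Pi^T,Q\rangle\ge(1-2\varepsilon-o(1))\sqrt\theta\,n.$$

This condition does not involve the weights. Lemma 3 and a union bound over $\Pi$ prove (ii).

**Part (iii).** Let $M$ be one Haar block, let $\Lambda(t)=\log\mathbb Ee^{t\operatorname{tr}M}$, and let $\mathbb E_t$ denote expectation under the density $e^{t\operatorname{tr}M-\Lambda(t)}$. Along the coordinate-plane rotations, the second derivatives of $\operatorname{tr}M$ sum to $-(k-1)\operatorname{tr}M$. The squares of its first derivatives sum to $k-\operatorname{tr}(M^2)$. Integration by parts gives the standard identity

$$(k-1)\Lambda'(t)=t\big(k-\mathbb E_t\operatorname{tr}(M^2)\big).$$

In particular, $0\le\Lambda(t)\le2t^2$.

The function $\operatorname{tr}(M^2)$ is $2\sqrt k$-Lipschitz and has mean one. For fixed $\alpha>0$ and large $k$, (6) and the Cauchy–Schwarz inequality bound the tilted probability of $|\operatorname{tr}(M^2)|>\alpha k$ by $2\exp(4t^2-c\alpha^2k^2)$. Hence, uniformly on any range $|t|=o(k)$, we have $\mathbb E_t\operatorname{tr}(M^2)=o(k)$ and $\Lambda(t)=(\frac12+o(1))t^2$. For fixed small $\delta$, the Gärtner–Ellis theorem [16], at speed $\theta k^2$, yields

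$$\Pr\Big(1+3\delta<\frac{\operatorname{tr}M}{k\sqrt\theta}<1+4\delta\Big)\ge\exp\Big(-\Big(\frac{(1+3\delta)^2}2+o(1)\Big)\theta k^2\Big).$$

Conjugating $M$ by an independent Haar matrix $W\in SO(k)$ preserves its law and its trace. For fixed $M$, the matrix $WMW^T$ has mean $(\operatorname{tr}M/k)I$, and its entries are 2-Lipschitz in $W$. By (6), with probability at least $1/2$ all its entries lie within $O(\sqrt{\log k/k})=o(\sqrt\theta)$ of their means.

The blocks are independent. Therefore, on a set of measure at least $\exp(-((1+3\delta)^2/2+o(1))r\theta)$,

$$1+2\delta\le Q_{ii}/\sqrt\theta\le1+5\delta\quad\forall\, i,\qquad\max_{i\ne j}|Q_{ij}|=o(\sqrt\theta).$$

On this set, $w_i=Qe_i/Q_{ii}-e_i$ satisfies $\|w_i\|_2\le1/Q_{ii}<(1-\delta)\rho_\theta$ for large $n$, and $\|w_i\|_\infty=o(1)$. By Lemma 2(c), $w_i\in K_i$. By (4), a multiple of $e_i$ is then a subgradient of $\|Z^Tb_i\|_1$ at $b_i=q_i/Q_{ii}$. These rows consequently minimize $\|BZ\|_1$ subject to $B_{ii}=1$ for all $i$. The resulting condition number is at most $(1+5\delta)/(1+2\delta)$, which is less than $\kappa$ for small $\delta$. Letting $\delta\to0$ proves (iii). ∎

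## 4. CONCLUSIONS

Under Assumption A, the optimal exact-recovery exponent for $\ell_1$ transform learning with a fixed convex regularizer is $rJ(\theta)/4$. For $\theta\to0$, the noiseless limit of the formulation in [1] misses this exponent by exactly a factor of two, and becomes optimal as the permitted condition number decreases to one.

Problem (PH) shows that the bound is attained, but its extreme row scales make it unsuitable as a numerical method. Our bounds concern Haar-distributed blocks, so they do not conflict with good performance on images for which the DCT is already a good starting point. They also do not cover lifted variables, or penalties computed from the orientation of the data, such as the anchors in [6] and the per-signal weights in the experiments of [1]. The exact exponent at a fixed condition number $\kappa>1$, and approximate recovery by general regularizers with unrestricted row scales, remain open.
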